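# Online Resource Allocation with an Endogenous Markov State: Logarithmic Lookahead Earns the Hindsight Optimum

Claude

*Autonomous unpublished manuscript*

## Abstract

When actions move a Markov state, the hindsight optimum of an online resource allocation problem can exceed the value of every online policy by $\Theta(T)$. We determine how much of the future must be seen to close this gap under hard budgets. A policy with lookahead $L$ sees the requests and transition shocks of the next $L$ rounds. For every finite instance with i.i.d. inputs and every capacity vector, lookahead $O(\log T)$ gives $O(\sqrt T)$ regret against the hindsight optimum. We assume no uniqueness, nondegeneracy, irreducibility, or mixing. If the states communicate, the regret falls to $O(\log\log T)$ for almost every capacity vector, even when the prior is unknown. The orders $\log T$, $\sqrt T$, and $\log\log T$ are all optimal. The proofs rest on a regeneration theorem for hindsight-optimal trajectories that holds even when these trajectories never merge.

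## 1 Introduction

An inference provider serves a stream of requests under daily budgets for tokens and machine time. Each routing decision changes the load of its clusters and the models they hold in memory, and so changes what later requests cost and earn. At night, the provider can replay the day's log and compute the best feasible schedule. That schedule can earn much more than the one actually used, because it prepares the clusters for requests that have not yet arrived. During the day, the provider sees only a queue of pending requests. How long must this queue be for the provider to earn nearly as much as the replay?

The expected value of the replay is the *hindsight optimum*. In the classical state-free problem with finitely many request types, no queue is needed. Online policies come within $O(1)$ of this benchmark (Arlotto and Gurvich, 2019; Bumpensanti and Wang, 2020; Vera and Banerjee, 2021).

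Chen (2026) added an endogenous Markov state to the model. Under uniqueness and irreducibility assumptions, that paper obtains $O(1)$ or $O(\sqrt T)$ regret against a fluid LP. Its Section 2.3 sets the hindsight optimum aside. With a state, this benchmark depends on the order of arrivals and can exceed every online value by $\Theta(T)$.

We show that almost all of this advantage comes from the next $O(\log T)$ rounds, although the budgets couple all $T$ rounds.

### 1.1 Main contributions

**Regret against the hindsight optimum.** Our policies see the same kind of information as the benchmark, namely requests and transition shocks, but only $L$ rounds ahead. When transitions are deterministic, they need only the requests. Table 1 summarizes our results.

- **R1.** For every instance and every capacity vector, lookahead $O(\log T)$ gives $O(\sqrt T)$ regret (Theorem 4.1).
- **R2.** For every communicating instance with $m$ resources, lookahead $O(\log T)$ gives $O(\log\log T)$ regret, except on a set of capacities of Hausdorff dimension at most $m-1$ (Theorems 3.3 and 4.2).
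- **R3.** Neither the order of the lookahead nor these regret orders can be improved (Section 5).

**Table 1.** Optimal regret against the hindsight optimum.

| Lookahead | Communicating, almost every capacity | Communicating, every capacity | All instances |
|---|---|---|---|
| $o(\log T)$ | $T^{1-o(1)}$ | $T^{1-o(1)}$ | $T^{1-o(1)}$ |
| $K\log T$ | $\Theta(\log\log T)$ | $\widetilde\Theta(\sqrt T)$ | $\Theta(\sqrt T)$ |

*Note.* Each lower bound is attained by a particular instance in the class. The constant $K$ depends on the instance and the capacity vector.

**Regeneration and the hindsight LP.** We rank trajectories by an additive order and study the two-sided trajectories that are optimal between any two of their points. There are finitely many of them. A single finite pattern of inputs reveals the positions of all of them, and the inputs between two occurrences of the pattern determine how they continue (Theorem 3.1). Their average payoffs are the columns of an LP for the hindsight value. This LP may have infinitely many columns, but it attains its optimum and is nondegenerate at almost every capacity.

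**Unknown prior.** These trajectories do not depend on the prior. In a communicating instance, neither does their optimality at a given price. As a result, R2 also holds for a policy that does not know the prior (Theorem 6.2).

### 1.2 Related work

Our model is that of Chen (2026), with the addition of lookahead. Our second algorithm uses the infrequent re-solving schedule of Bumpensanti and Wang (2020), which also appears in Li, Wang, and Zhang (2024) and Chen (2026). Executing the columns of a basic solution one after another is standard when switches are limited (Simchi-Levi, Xu, and Zhao, 2019). One of our lower bounds adapts the two-scenario argument for multisecretary problems (Arlotto and Gurvich, 2019; Besbes, Kanoria, and Kumar, 2025).

**Lookahead.** Lin et al. (2012) obtain a relative loss of $O(1/L)$ for online optimization with switching costs. The closest guarantee is due to Zhang, Nakahira, and Qu (2025). They prove that regret in a Markov decision process decays exponentially in the lookahead, under a uniform ergodicity assumption. They allow nonstationary inputs and unobserved transition noise, but they have no budgets. Lookahead on transitions is studied by Merlis (2024) and Pla et al. (2026). Logarithmic windows also arise in specific queueing models (Spencer, Sudan, and Xu, 2014; Bray, 2026).

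**Regeneration of optimal paths.** Input patterns that force all optimal paths through one state appear as the memory loss property of max-plus products (Mairesse, 1997) and as barriers for Viterbi paths (Lember and Koloydenko, 2010). Such patterns need not exist in our setting. We instead use a pattern that minimizes the number of possible states, an idea borrowed from the magic words of symbolic dynamics (Lind and Marcus, 1995, Chapter 9). We also use the compactness of the space of group orders (Sikora, 2004).

## 2 Model and benchmarks

There are $T$ rounds and $m$ resources. The initial inventory is $T\rho$ for a fixed capacity vector $\rho\in\mathbb R^m_{++}$. The state set $\mathcal S$, input set $\mathcal J$, and action set $\mathcal A$ are finite. The inputs $J_t$ are i.i.d. with prior $p$, and $p_j>0$ for every $j$. The initial state $s_1$ is fixed.

Action $A_t$ earns $r(S_t,J_t,A_t)\in[0,\bar r]$, consumes $c(S_t,J_t,A_t)\in[0,\bar c]^m$, and leads to the state
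$$S_{t+1}=f(S_t,J_t,A_t).$$
A null action earns and consumes nothing, but it may move the state. Total consumption must be at most $T\rho$ on every sample path.

This formulation contains the model of Chen (2026). A transition kernel $P(\cdot\mid s,a)$ is realized by i.i.d. random maps $\mathcal S\times\mathcal A\to\mathcal S$, which we call *shocks*. The input $J_t$ then consists of the request and the shock.

The *state graph* has an edge $s\to f(s,j,a)$ for every $(s,j,a)$. A *component* is a strongly connected component of this graph. The instance is *communicating* if there is only one component.

### 2.1 The hindsight optimum and lookahead

The hindsight optimum $V_T^{\mathrm H}$ is the expected maximum reward of a feasible action sequence chosen with knowledge of $J_1,\dots,J_T$. A policy $\pi$ has *lookahead $L$* if $A_t$ depends only on the inputs through round $t+L$ and on private randomness. Its value is $V_T^\pi$, and its *regret* is $V_T^{\mathrm H}-V_T^\pi$.

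Our policies take the null action forever once some inventory is at most $\bar c$. We call this rule the *guard*. Because of the guard, our upper bounds also hold under the convention of Chen (2026), in which the process stops at the first depletion.

Throughout, constants may depend on the instance and on $\rho$, but not on $T$. For the analysis, we extend the inputs to an i.i.d. sequence indexed by $\mathbb Z$.

### 2.2 Why not fix the resource prices?

A natural approach is to price the resources and show that the priced problem forgets the distant future. This approach meets two difficulties.

First, the priced problem need not forget. Two equally good operating modes separated by a switching cost can retain a small terminal advantage forever.

Second, many trajectories with different consumption can be optimal at the same price, and the policy must reproduce the right consumption. Perturbing the price is delicate. An arbitrarily small perturbation can make it optimal to switch modes in response to fluctuations on an arbitrarily long time scale.

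We therefore replace prices by orders, which behave like prices with infinitesimal perturbations.

## 3 Regeneration and the hindsight LP

### 3.1 Lanes and markers

Let $\mathcal E=\mathcal S\times\mathcal J\times\mathcal A$. A *word* is a finite sequence of inputs. A *path* over an interval of rounds is a sequence of triples $(s_t,J_t,a_t)$ with $s_{t+1}=f(s_t,J_t,a_t)$. Its *count vector* in $\mathbb Z^{\mathcal E}$ records how often each triple occurs. Its *payoff* in $\mathbb R^{1+m}$ lists its total reward and consumption. Two paths are *disjoint* if they never occupy the same state at the same time.

A component $C$ is *live* if every word carries a path that stays in $C$. A component with no outgoing edge is live.

An *order* is a total order $\prec$ on $\mathbb Z^{\mathcal E}$ that is invariant under translation. Given an order, the *weight* of a path is the pair formed by its count vector and the indicator vector of its set of triples $(t,s_t,a_t)$. We compare count vectors by $\prec$. We break ties by comparing indicator vectors lexicographically, with earlier times first and a fixed order on $\mathcal S\times\mathcal A$.

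Weights thus lie in a totally ordered abelian group. Distinct paths have distinct weights, and comparisons are invariant under time shifts. The weight of a family of paths is the sum of their weights.

A finite path in $C$ is a *geodesic* if it is the heaviest path in $C$ with its endpoints. Subpaths of geodesics are geodesics. A *lane* is a path in $C$ indexed by $\mathbb Z$ whose finite subpaths are all geodesics.

**Theorem 3.1 (Regeneration).** *Fix a live component $C$ and an order. There are a word $w$ of even length $2n$ and a nonempty set $U\subseteq C$, both independent of the prior, with the following properties. Call $t$ a* marker *if $J_{t-n}\cdots J_{t+n-1}=w$, and let $q=|U|$. Almost surely:*

1. *There are exactly $q$ lanes. They are disjoint, and at every marker they occupy the states of $U$.*
2. *At a marker $t$, every geodesic that covers the rounds $[t-n,t+n)$ is in $U$.*
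3. *Between any two markers, the lanes form the heaviest family of $q$ disjoint paths in $C$ from $U$ to $U$.*

By part 3, a policy can follow a lane by looking only as far as the next occurrence of $w$.

### 3.2 The hindsight LP

For each live component and each order, fix $w$ and $U$ as above. A *plan* is a triple $(C,\prec,u)$ with $u\in U$. A *gate* of the plan is a pair $(t,u)$ in which $t$ is a marker. Exactly one lane passes through each gate.

**Proposition 3.2.** *Let $C$ be live.*

1. *Each plan has a deterministic* rate *$v\in\mathbb R^{1+m}$. Almost surely, the lane through any of its gates has long-run average payoff $v$.*
2. *The convex hull $\mathcal K_C$ of the rates of all plans in $C$ is compact.*
3. *Let $g_C(\theta)=\max_{v\in\mathcal K_C}\theta^\top v$. For each $\theta$, there are random variables $Z_T\ge0$ with $\mathbb EZ_T=O(\sqrt T)$ such that every path in $C$ within rounds $1,\dots,T$, with length $N$ and payoff $x$, satisfies*
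$$\theta^\top x\le Ng_C(\theta)+Z_T. \tag{1}$$

Part 2 holds without taking a closure. This is why finitely many plans suffice at every capacity.

A *chain* $\mathbf C$ is a sequence of distinct live components, each reachable from the previous one, whose last member has no outgoing edge. Its *hindsight LP* is
$$
G_{\mathbf C}(\rho)=\max\Big\{\sum_i\alpha_ir^i:\ \sum_i\alpha_i=1,\ \ \sum_i\alpha_ic^i+\sigma=\rho,\ \ \alpha,\sigma\ge0\Big\}. \tag{2}
$$
The maximum is over finite sets of plans in the components of $\mathbf C$, and $(r^i,c^i)$ is the rate of plan $i$.

Applying (1) to the null path in the last component gives $g_C\ge0$, so $0\in\mathcal K_C$ for that component. Hence (2) is strictly feasible, and it attains its optimum by compactness. Convex duality gives a price $\lambda\ge0$ with
$$
G_{\mathbf C}(\rho)=\gamma+\lambda^\top\rho,\qquad \gamma=\max_{C\in\mathbf C}g_C(1,-\lambda)\ge0. \tag{3}
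$$
In an optimal solution, $r^i=\gamma+\lambda^\top c^i$ whenever $\alpha_i>0$, and $\lambda_l=0$ whenever $\sigma_l>0$.

### 3.3 Regular capacities

A communicating instance has only one chain, and we write $G(\rho)$ for its value. The columns of (2) are $(1,c^i)$ for plans and $(0,\mathbf e_l)$ for slacks, where $\mathbf e_l$ is a unit vector.

We call $\rho$ *regular* if some optimal solution has exactly $m+1$ positive variables and their columns are linearly independent. These variables form a *nondegenerate optimal basis*. The basis remains feasible near $\rho$, so $G$ is affine there and the price $\lambda$ is unique.

**Theorem 3.3 (Almost every capacity is regular).** *In a communicating instance, the capacities that are not regular form a set of Hausdorff dimension at most $m-1$. In particular, this set has Lebesgue measure zero.*

## 4 Lookahead policies and their guarantees

### 4.1 Algorithms

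Our first algorithm applies to every instance. Let $R_t$ be the set of states reachable at time $t$ from $s_1$ under the realized inputs. The process $(R_t)$ is a finite Markov chain. Let $\tau$ be the time at which it enters a recurrent class. This time has an exponential tail.

For a nonempty set $R\subseteq\mathcal S$, let $W(R)$ be the largest value of $G_{\mathbf C}(\rho)$ over chains whose first component is reachable from $R$. For each $R$, fix a maximizing chain and an optimal solution of (2).

**Algorithm 1: Lane following (LF).**

1. Use the lookahead to find $R_\tau$. List the plans $1,\dots,k$ of its solution in chain order, with weights $\alpha_i>0$. Set $T'=T-\sqrt T$.
2. For $i=1,\dots,k$:
   - Move to the earliest gate of plan $i$ that is visible and reachable.
   - Follow its lane. Stop before the length of this lane segment would exceed $\alpha_iT'$, or its use of some resource $l$ would exceed $\alpha_iT'c^i_l$.
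3. After the last plan, or if a step cannot be carried out, take null actions.

Our second algorithm applies to a communicating instance at a regular capacity. It uses a subroutine that *runs* a plan for $N$ rounds.

For every state $s$, fix a word $z_s$ that ends in $w$ and carries a path from $s$ to the gate in this last copy of $w$. Such a word exists because the state graph is strongly connected. Let $\ell$ be the largest length of these words. A run proceeds as follows.

- In state $s$, it tests whether the coming inputs spell $z_s$. If they do not, it takes $\ell$ null actions and tests again.
- If they do, it moves to the gate and follows the lane.
- It replaces all inputs after its own last round by privately simulated ones. Its actions therefore do not depend on the inputs of later runs.
- If it needs to look more than $L$ rounds ahead, it takes null actions until it ends.

**Algorithm 2: Infrequent re-solving with lookahead (LIR).** The input is a nondegenerate optimal basis with plans $1,\dots,k$ and matrix $M$. Let $y^*=M^{-1}(1,\rho)>0$.

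1. Set $h\leftarrow T$.
2. While $h\ge16$, execute one epoch:
   - With $H$ rounds and inventory $B$ remaining, compute $y=M^{-1}(H,B)$. Leave the loop unless $y\ge hy^*/2$.
   - For $i=1,\dots,k$, run plan $i$ for $N_i=\lfloor y_i-h^{3/4}y_i^*\rfloor$ rounds.
   - Set $h\leftarrow h^{3/4}$.
3. Take null actions.

### 4.2 Performance

**Theorem 4.1 (Every instance).** *For every instance and every $\rho$, there is a constant $K$ such that LF with lookahead $L\ge K\log T$ satisfies*
$$V_T^{\mathrm H}-V_T^{\mathrm{LF}}=O(\sqrt T).$$
*Moreover, $V_T^{\mathrm H}=T\,\mathbb EW(R_\tau)+O(\sqrt T)$.*

**Theorem 4.2 (Regular capacities).** *For every communicating instance and every regular $\rho$, there is a constant $K$ such that LIR with lookahead $L\ge K\log T$ satisfies*
$$V_T^{\mathrm H}-V_T^{\mathrm{LIR}}=O(\log\log T).$$

We prove that the required plans exist, but we give no procedure for finding them. Both guarantees also hold for the optimal policy with lookahead $L$. For a fixed instance and $L=O(\log T)$, its dynamic program has $T^{O(1)}$ states.

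## 5 Lower bounds

Logarithmic lookahead is necessary even for regret $T^{1-\varepsilon}$.

**Proposition 5.1.** *There is a communicating two-state instance such that, for every $\rho\ge1$, every policy with lookahead $L$ has regret at least $\frac12\lfloor T/(L+8)\rfloor\,3^{-L-8}$.*

The order in Theorem 4.2 is optimal on a whole interval of capacities.

**Proposition 5.2.** *There is a communicating two-state instance such that, for every $\rho\in(3/2,5/2)$, every policy with lookahead $L\le\exp(\sqrt{\log T})$ has regret $\Omega(\log\log T)$.*

Finally, Theorem 4.2 needs both of its hypotheses, even when a constant fraction of the horizon is visible.

**Proposition 5.3.** *Let $L\le T/4$.*

1. *In some instance, every policy with lookahead $L$ has regret $\Omega(\sqrt T)$ for every $\rho\ge1$.*
2. *In some communicating two-state instance with $\rho=3/2$, every policy with lookahead $L$ has regret $\Omega(\sqrt T/\log^2T)$.*

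Thus no sublinear lookahead recovers the state-free guarantee of constant regret at every capacity.

## 6 Unknown prior

Suppose now that the policy knows $\mathcal J$ but not $p$. Plans are defined without reference to the prior, although their rates depend on it.

**Proposition 6.1.** *In a communicating instance, if a plan maximizes $\theta^\top v$ under one positive prior, then it does so under every positive prior.*

Rates are locally Lipschitz in the prior (Appendix D). By Proposition 6.1 and complementary slackness, a nondegenerate optimal basis therefore remains one under nearby priors. Hence the set $\mathcal U$ of priors under which $\rho$ is regular is open.

Fix a locally finite cover of $\mathcal U$ by compact sets, each with a basis that is nondegenerate and optimal throughout the set. An estimate $\hat p\in\mathcal U$ selects the basis of a set that contains it. An estimate outside $\mathcal U$ selects null actions.

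**Algorithm 3: LIR with an unknown prior (LIR-UP).**

1. Take null actions in the first two rounds, and set $t\leftarrow2$.
2. While $t<\lceil T^{3/4}\rceil$:
   - Select a basis using the empirical distribution $\hat p$ of the first $t$ inputs.
   - Run its first plan through round $t'=\min\{t^2,\lceil T^{3/4}\rceil\}$, and set $t\leftarrow t'$.
3. Update $\hat p$ and select a basis once more. Execute Algorithm 2 with the matrix $M$ evaluated under $\hat p$.

**Theorem 6.2.** *Suppose the instance is communicating and $\rho$ is regular under the true prior. There is a constant $K$ such that LIR-UP with lookahead $L\ge K\log T$ has regret $O(\log\log T)$.*

## 7 Conclusion

An endogenous state makes the hindsight optimum unattainable online, but logarithmic lookahead recovers it up to $O(\sqrt T)$ in every finite instance. In communicating instances, the loss is $O(\log\log T)$ at almost every capacity, whether or not the prior is known.

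Two questions remain open. We give no quantitative bound on the constant $K$. We also do not treat random transitions whose shocks are hidden from both the policy and the benchmark.

## References

- Arlotto, A. and Gurvich, I. (2019). Uniformly bounded regret in the multisecretary problem. *Stochastic Systems* 9(3).
- Besbes, O., Kanoria, Y., and Kumar, A. (2025). Dynamic resource allocation: Algorithmic design principles and spectrum of achievable performances. *Operations Research* 73(3).
- Bray, R. L. (2026). The lookahead required to bound costs in the overloaded loss network is $\Theta(\log(N)/N)$. arXiv:2601.14538.
- Bumpensanti, P. and Wang, H. (2020). A re-solving heuristic with uniformly bounded loss for network revenue management. *Management Science* 66(7).
- Chen, Z. (2026). Online resource allocation with an endogenous Markov state: Fewer LP solves earn more. arXiv:2610.09577.
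- Lember, J. and Koloydenko, A. (2010). A constructive proof of the existence of Viterbi processes. *IEEE Transactions on Information Theory* 56(4).
- Li, G., Wang, Z., and Zhang, J. (2024). Infrequent resolving algorithm for online linear programming. arXiv:2408.00465.
- Lin, M., Liu, Z., Wierman, A., and Andrew, L. L. H. (2012). Online algorithms for geographical load balancing. *International Green Computing Conference*.
- Lind, D. and Marcus, B. (1995). *An Introduction to Symbolic Dynamics and Coding*. Cambridge University Press.
- Mairesse, J. (1997). Products of irreducible random matrices in the (max,+) algebra. *Advances in Applied Probability* 29(2).
- Merlis, N. (2024). Reinforcement learning with lookahead information. *NeurIPS*.
- Pla, C., Richard, H., Abeille, M., Merlis, N., and Perchet, V. (2026). On the hardness of reinforcement learning with transition look-ahead. *AISTATS*.
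- Sikora, A. S. (2004). Topology on the spaces of orderings of groups. *Bulletin of the London Mathematical Society* 36(4).
- Simchi-Levi, D., Xu, Y., and Zhao, J. (2019). Blind network revenue management and bandits with knapsacks under limited switches. arXiv:1911.01067.
- Spencer, J., Sudan, M., and Xu, K. (2014). Queuing with future information. *Annals of Applied Probability* 24(5).
- Vera, A. and Banerjee, S. (2021). The Bayesian prophet: A low-regret framework for online decision making. *Management Science* 67(3).
- Zhang, Z., Nakahira, Y., and Qu, G. (2025). Predictive control and regret analysis of non-stationary MDP with look-ahead information. *Transactions on Machine Learning Research*.

## A Proofs for Section 3

### A.1 Proof of Theorem 3.1

Let $U_n(t)$ be the set of states occupied at time $t$ by geodesics over $[t-n,t+n)$. This set depends only on the inputs in that interval. It is nonempty because $C$ is live, and it decreases with $n$. By König's lemma, $\bigcap_nU_n(t)$ is exactly the set of states occupied by lanes at time $t$. In particular, lanes exist.

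**Step 1: lanes are disjoint.** A geodesic is determined by its endpoints. Any finitely many distinct lanes therefore have distinct endpoint pairs on a long enough interval, so there are at most $|C|^2$ lanes.

If two lanes meet at two times, then they coincide in between. The meeting times of two distinct lanes thus form a proper subinterval of $\mathbb Z$. If this interval is nonempty, it has a finite endpoint.

The set of all such endpoints is finite, and its law is shift invariant. It is therefore almost surely empty, since otherwise its minimum would be equally likely to be any integer. So the lanes are disjoint. Their number $q$ is shift invariant, and hence almost surely constant by ergodicity.

**Step 2: the word $w$.** Almost surely, $|U_n(0)|$ decreases to $q$. Every word has positive probability, so $q$ is the minimum of $|U_n(0)|$ over all $n$ and all words. Let $w$ attain this minimum, and let $U$ be the corresponding set. This choice does not involve the prior.

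At a marker, the $q$ lanes occupy $q$ distinct states of $U$, and hence all of them. This proves part 1. Part 2 follows from the definition of $U$.

**Step 3: the heaviest family.** A family of disjoint paths is determined by its set of triples $(t,s_t,a_t)$, so the heaviest family is unique.

Suppose part 3 fails with positive probability for markers at some fixed distance. By ergodicity, it then almost surely fails on infinitely many disjoint intervals $I_1<I_2<\cdots$. Label the lanes $1,\dots,q$. On $I_a$, the heaviest family joins lane $i$ to lane $\pi_a(i)$ for some permutation $\pi_a$.

Two of the products $\pi_a\cdots\pi_1$ must be equal. Hence $\pi_b\cdots\pi_{a+1}$ is the identity for some $a<b$. Use the heaviest families on $I_{a+1},\dots,I_b$, and use the lanes in the gaps. This gives $q$ paths with the same endpoint pairs as the lanes and strictly larger total weight. One of these paths is heavier than its lane, which is a contradiction. ∎

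### A.2 Proof of Proposition 3.2

Fix $C$ and an order, and condition on a marker at time $0$. Let $0=t_0<t_1<\cdots$ be the nonnegative markers in $2n\mathbb Z$. The windows that define these markers do not overlap. The *blocks* of inputs on $[t_i,t_{i+1})$ are therefore i.i.d., and $t_1/(2n)$ is geometric.

By Theorem 3.1, each block determines a permutation of $U$ and the payoff $x_u$ of the lane segment that starts from each $u\in U$. The state of a lane at the times $t_i$ is thus a doubly stochastic Markov chain. Every state is recurrent, and each communicating class has a uniform stationary law.

The excursions of the lane through $(0,u)$ between returns of this chain to $u$ are i.i.d. We call them *cycles*. Their lengths have exponential tails, because both the block lengths and the number of blocks per cycle do. If $O$ is the class of $u$, then the renewal reward theorem gives the rate
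$$
v_u=\frac{\mathbb E\sum_{u'\in O}x_{u'}}{|O|\;\mathbb Et_1}. \tag{4}
$$
This proves part 1. For the other parts, we need two lemmas.

**Lemma A.1.** *(a) Given a marker at $0$, the payoff $X(N)$ of the lane through $(0,u)$ over $[0,N)$ satisfies*
$$\|\mathbb EX(N)-Nv_u\|=O(1),\qquad \mathbb E\max_{N'\le N}\|X(N')-N'v_u\|^4=O(N^2).$$

*(b) Consider all lane segments of length $N\le T$ that start at a gate $(t,u)$ with $1\le t\le T$ and $u\in U$. Let $Y_T$ be the largest distance between the payoff of such a segment and $Nv_u$. Then $\mathbb EY_T=O(\sqrt T)$.*

*Proof.* (a) Let $D_i$ be the payoff of cycle $i$ minus $v_u$ times its length. These vectors are i.i.d., with mean zero and exponential tails. By Wald's identity, their sum through the cycle that covers round $N$ has mean zero.

The covering cycle has length $a$ with probability at most $a\,\mathbb P(\text{a cycle has length }a)$, since it must start at one of $a$ times. Its expected length is therefore bounded, which proves the first estimate.

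Doob's inequality gives $\mathbb E\max_{i\le N}\|D_1+\cdots+D_i\|^4=O(N^2)$. The longest of the first $N+1$ cycles has fourth moment $O(N)$. These two facts prove the second estimate.

(b) In each residue class modulo $2n$, take the first positive marker $t^\circ$. The inputs from round $t^\circ+n$ onward are still i.i.d. The lane through a later gate $(t,u)$ in this residue class passes through $(t^\circ,u')$ for some $u'$ in the class of $u$. By (4), $v_{u'}=v_u$. Thus $Y_T$ is at most twice the largest of $2nq$ maxima of the kind in (a), with $N=2T$. ∎

**Lemma A.2.** *Let $P_\prec=\operatorname{conv}\{v_u:u\in U\}$. Let $Z_T^\prec$ be the largest value of $\operatorname{dist}(x,NP_\prec)$ over geodesics within rounds $1,\dots,T$, where $x$ is the payoff and $N$ is the length. Then $\mathbb EZ_T^\prec=O(\sqrt T)$.*

*Proof.* A geodesic lies on a lane at every marker that is at least $n$ rounds from its ends. If it meets the same lane twice, then it follows that lane in between. It therefore consists of at most $q$ lane segments starting at gates and at most $q+1$ other pieces.

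Each of the other pieces has length $O(1+\Gamma_T)$, where $\Gamma_T$ is the longest stretch of $[1,T]$ without a marker. Hence $Z_T^\prec\le qY_T+O(1+\Gamma_T)$. Finally, $\mathbb E\Gamma_T=O(\log T)$. ∎

**Compactness.** Rates are bounded. Suppose that rates $v^i$, belonging to orders $\prec_i$, converge to $v$. By a diagonal argument, we may assume that the comparison of any two given vectors under $\prec_i$ is eventually constant. The limiting comparisons define an order $\prec$.

Fix $N$. For large $i$, every $\prec_i$-geodesic of length $N$ is also a $\prec$-geodesic. Cut a lane with rate $v^i$ into pieces of length $N$. Lemma A.2, the convexity of $P_\prec$, and the law of large numbers give
$$\operatorname{dist}(v^i,P_\prec)\le \mathbb EZ_N^\prec/N=O(N^{-1/2}),$$
with a constant that does not depend on $i$ or $N$. Letting $i\to\infty$ and then $N\to\infty$ shows that $v\in P_\prec\subseteq\mathcal K_C$.

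Thus $\mathcal K_C$ is the convex hull of the closure of the set of rates. That closure is compact, so $\mathcal K_C$ is compact.

**The bound (1).** Choose an order that compares count vectors first by the value $\theta^\top x$ of their payoffs and then lexicographically. Replacing a path by the geodesic with the same endpoints does not decrease $\theta^\top x$. Lemma A.2 gives (1) with $Z_T=\|\theta\|Z_T^\prec$. ∎

### A.3 Proof of Theorem 3.3

Group the plans by the triple $(w,U,O)$. There are countably many groups. We first show that the rates in one group can be covered by $(\log(1/\varepsilon))^{O(1)}$ balls of radius $\varepsilon$.

On a block of length at most $N$, the heaviest family depends on the order only through its restriction to $Q_N=\{0,\dots,qN\}^{\mathcal E}$. By (4), two plans in the group with the same restriction have rates within
$$O\big(\mathbb E[t_1\mathbf 1\{t_1>N\}]\big)=e^{-\Omega(N)}$$
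of each other.

It remains to count the restrictions. Consider the differences $b-a$ with $a,b\in Q_N$ and $a\prec b$. No nontrivial nonnegative integer combination of them vanishes. By Gordan's theorem over $\mathbb Q$, some linear functional is positive on all of them. Each restriction is therefore determined by a cell in an arrangement of at most $|Q_N|^2$ hyperplanes in $\mathbb R^{\mathcal E}$. There are $N^{O(1)}$ such cells. Taking $N=\Theta(\log(1/\varepsilon))$ proves the covering claim.

Now suppose that $\rho$ is not regular. Take an optimal solution of (2), and pass to a basic optimal solution of the finite LP on its plans. This solution has at most $m$ positive variables, so
$$\rho=\sum_{i=1}^k\alpha_ic^i+\sum_{l\in I}\sigma_l\mathbf e_l,\qquad \sum_i\alpha_i=1,\qquad k+|I|\le m.$$
Fix $k$, $I$, the groups of the $k$ plans, and an integer bound on $\sigma$. The coefficients then range over a bounded subset of an affine space of dimension at most $m-1$. The resulting capacities are covered by $\varepsilon^{-(m-1)}(\log(1/\varepsilon))^{O(1)}$ balls of radius $O(\varepsilon)$, so they have Hausdorff dimension at most $m-1$. A countable union completes the proof. ∎

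## B Proofs for Section 4

### B.1 Proof of Theorem 4.1

**Step 1: the benchmark.** After time $\tau$, a feasible path visits each component during at most one interval. The live components it visits belong to a chain that is reachable from $R_\tau$. Let $(\gamma,\lambda)$ satisfy (3) for this chain. By feasibility, the reward of the path is at most
$$T\lambda^\top\rho+\sum_{t=1}^T(r_t-\lambda^\top c_t),$$
where $r_t$ and $c_t$ are its reward and consumption in round $t$.

By (1), a stay of length $N$ in a live component contributes at most $N\gamma+Z_T$ to the sum. Only finitely many variables $Z_T$ arise, one for each chain and each of its components.

Every other round contributes at most $\bar r$. At most $\tau$ of these rounds precede time $\tau$, and at most $|\mathcal S|$ cross between components. A component that is not live has a word that carries no path inside it, and a stay in that component cannot contain this word. The longest stretch without a given word has expected length $O(\log T)$.

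Since $\gamma\ge0$, we conclude that $V_T^{\mathrm H}\le T\,\mathbb EW(R_\tau)+O(\sqrt T)$.

**Step 2: reaching gates.** For a plan, let $\mathcal P$ be the set of states from which its component is reachable. We construct a word $z$ with the following property for every state $s$:

> If some path from $s$ over $z$ ends in $\mathcal P$, then some path from $s$ reaches a gate whose copy of $w$ lies inside $z$.

Start with $z=w$, and treat the states one at a time. If some path from $s$ over the current word ends in $\mathcal P$, append a word that leads from its endpoint to a gate. Otherwise, no path from $s$ over any extension ends in $\mathcal P$, because no edge enters $\mathcal P$ from outside. Later extensions preserve the property for $s$ in both cases.

LF uses finitely many plans. Choose $\Lambda=\Theta(\log T)$ so that the following *good event* has probability $1-O(1/T)$: we have $\tau\le\Lambda$, and every $\Lambda$ consecutive rounds in $[1,T]$ contain the word $z$ of each plan. Let $L\ge2\Lambda$.

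On the good event, the next marker is always visible, so lanes can be followed. Every move to a gate also succeeds within $2\Lambda$ rounds:

- Consider the first plan. For $t\ge\tau$, the chain of reachable sets can return from $R_t$ to $R_\tau$, so $R_t$ meets $\mathcal P$. Some path from $s_1$ is therefore in $\mathcal P$ at the end of the first copy of $z$ after $\tau$. Apply the property to its state at the start of that copy.
- Consider a later plan. The current lane stays in its own component, which is contained in the set $\mathcal P$ of the next plan. Apply the property to this lane at the next copy of $z$.

**Step 3: the reward.** The lane segments use at most $T'$ rounds and $T'\rho$ inventory. The moves to gates use $O(\log T)$ of each. For large $T$, the policy therefore finishes on the good event without triggering the guard.

If $c^i_l=0$, then the cycles of plan $i$ almost surely use none of resource $l$, so this resource never ends the segment. If $c^i_l>0$ and resource $l$ ends the segment at length $N$, then
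$$(N+1)c^i_l+Y_T\ge\alpha_iT'c^i_l.$$
Here $Y_T$ is the largest of the variables from Lemma A.1(b) for the plans that LF may use.

In every case, $N\ge\alpha_iT'-O(1+Y_T)$, and the segment earns at least $Nr^i-Y_T$. On the good event, the total reward is thus at least $T'W(R_\tau)-O(1+Y_T)$. Taking expectations gives
$$V_T^{\mathrm{LF}}\ge T\,\mathbb EW(R_\tau)-O(\sqrt T).$$
Together with Step 1 and $V_T^{\mathrm{LF}}\le V_T^{\mathrm H}$, this proves the theorem. ∎

### B.2 Proof of Theorem 4.2

Let $(\gamma,\lambda)$ satisfy (3). Call $r_t-\lambda^\top c_t-\gamma$ the *surplus* of round $t$.

**Lemma B.1.** *In a communicating instance, $V_T^{\mathrm H}\le TG(\rho)+O(1)$.*

*Proof.* Let $a_T$ be the expected maximum total surplus of a $T$-round path from $s_1$, ignoring the budgets. Then $V_T^{\mathrm H}\le TG(\rho)+a_T$.

Build an infinite path by following a maximizer for $T$ rounds, returning to $s_1$ with uniformly random actions, and repeating. The return takes $O(1)$ expected time, uniformly in $T$. The repetitions are i.i.d., and each has expected surplus at least $a_T-O(1)$. By (1), the long-run average surplus is at most zero. Hence $a_T\le O(1)$. ∎

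**Lemma B.2.** *Fix a plan with rate $v$. If $K$ is large enough and $L\ge K\log T$, then the payoff $X$ of an unguarded run of length $N\le T$, from any state, satisfies*
$$\|\mathbb EX-Nv\|=O(1),\qquad \mathbb E\|X-Nv\|^4=O(N^2).$$

*Proof.* First suppose that the lookahead is unlimited. Successive tests read disjoint inputs, and each succeeds with probability bounded away from zero. The time to reach the gate therefore has an exponential tail. The inputs after the successful word are still i.i.d., so Lemma A.1(a) gives both bounds.

For $L\ge\ell$, limited lookahead changes the run only if one of at most $T$ blocks is longer than $L-n$. For large $K$, this has probability $O(T^{-4})$, which preserves both bounds. ∎

**Step 1: stability.** Consider the following condition at the start of an epoch:
$$y\ge hy^*/2,\qquad H\le2h. \tag{5}$$
It holds initially. Suppose it holds with $h\ge h_*$, where $h_*\ge16$ is a large constant. Put $h'=h^{3/4}\le h/2$.

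The first row of $M$ gives $\sum_{i\le k}y_i=H$ and $\sum_{i\le k}y^*_i=1$. Hence the run lengths are nonnegative and fit within the remaining horizon.

Consider the epoch without the guard. Let $\xi$ be its consumption minus $\sum_iN_ic^i$. At its end, the remaining horizon and basic solution satisfy
$$H'\le h'+k\le2h',\qquad y'=y-(N_1,\dots,N_k,0)-M^{-1}(0,\xi)\ \ge\ h'y^*-M^{-1}(0,\xi).$$
Call the epoch *successful* if $\|\xi\|\le\eta h'$, where $\eta>0$ is a small constant. A successful epoch restores (5) with $h'$ in place of $h$.

Since $M\ge0$, a successful epoch also ends with inventory $B'\ge h'\rho/2$. Every coordinate of this vector exceeds $\bar c$ when $h_*$ is large. Inventory only decreases, so the guard is not triggered during a successful epoch.

By Lemma B.2 and Markov's inequality, the conditional probability of failure is $O(h^2/h^3)=O(1/h)$.

**Step 2: the potential.** Let $F=\gamma H+\lambda^\top B$, so that $F=TG(\rho)$ initially. The price $\lambda$ vanishes on the resources whose slacks are basic. Under (5), we therefore have $0\le F=O(h)$.

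Let $\mathcal R$ be the reward of the unguarded epoch, and let $F'$ be its final potential. Then $\mathcal R+F'-F$ is its total surplus. Each plan in the basis has $r^i-\lambda^\top c^i-\gamma=0$. By Lemma B.2, the conditional expected surplus is at least $-O(1)$.

On failure, $\mathcal R+F'\le\bar rH+F=O(h)$. Consequently,
$$\mathbb E\big[(\mathcal R+F')\,\mathbf 1\{\text{success}\}\mid\text{earlier epochs}\big]\ge F-O(1).$$

Sum this inequality over the $O(\log\log T)$ epochs with $h\ge h_*$, stopping at the first failure. If all these epochs succeed, the remaining potential is $O(h_*)$. Rewards that we do not count are nonnegative. Hence
$$V_T^{\mathrm{LIR}}\ge TG(\rho)-O(\log\log T),$$
and Lemma B.1 completes the proof. ∎

## C Proofs for Section 5

Each instance below has one resource.

### C.1 Proof of Proposition 5.1

The states are $1$ and $2$, and the inputs are uniform on $\{0,1,2\}$. The null action switches the state. The other action keeps the state, consumes one unit, and pays $1$ plus a bonus of $3/2$ if $j=s$. The budget never restricts a path.

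Measure the loss of a round against the reward $1+\frac32\mathbf 1\{j\ne0\}$. A switch costs $1$, and a missed bonus costs $3/2$. Consider the words
$$0\,1\,1\,0\;\mathbf 2\;0^L\,x\,x\,0,\qquad x\in\{1,2\}.$$
For a path over such a word from $s$ to $s'$, put $b=\mathbf 1\{s\ne1\}+\mathbf 1\{s'\ne x\}$.

- Let $x=1$. Staying in state $1$ between the first and last rounds costs $b+3/2$. A path that collects the bonus of the bold input costs at least $b+2$. Indeed, on each side of that input it must either visit state $1$ or miss two bonuses.
- Let $x=2$. Moving from state $1$ to state $2$ just before the bold input costs $b+1$. A path that misses the bonus of the bold input costs at least $b+3/2$, since its first three and last three rounds together cost at least $b$.

The policy acts on the bold input before it sees $x$. For at least one value of $x$, its path can therefore be improved by $1/2$ without changing the endpoints.

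Split the horizon into $\lfloor T/(L+8)\rfloor$ intervals of length $L+8$. Each admits such an improvement with probability at least $3^{-L-8}$. The hindsight optimum can make all these improvements together. ∎

### C.2 Proof of Proposition 5.2

The states are $1$ and $2$, the initial state is $1$, and the inputs are uniform on $\{0,1\}$. The null action switches the state. The other action keeps the state, consumes $s+j$, and pays $1+s+j$. Every feasible path earns $T(1+\rho)-\Delta$, where $\Delta$ is the number of null actions plus the final inventory.

Consider the paths with exactly one null action. Moving this action one round later lowers total consumption by at most $2$. With probability $1-e^{-\Omega(T)}$, the earliest choice is infeasible and the latest is feasible. Some feasible choice then has $\Delta\le3$. Hence $V_T^{\mathrm H}\ge T(1+\rho)-O(1)$.

Now fix a policy. Put $H_i=\lceil T^{4^{-i}}\rceil$ and $d=\lfloor\frac12\log_4\log T\rfloor$, so that $H_d\ge\exp(\sqrt{\log T})\ge L$. For $i<d$, let $I_i$ be the interval during which the remaining horizon falls from $H_i$ to $H_{i+1}$.

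Suppose that $I_i$ contains no null action and that $\Delta\le H_{i+1}$. The inventory at the end of $I_i$ then lies in $[0,4H_{i+1}]$. So the sum of the inputs in $I_i$ lies in an interval of length $4H_{i+1}$ that is determined by the state and inventory at the start of $I_i$.

This state and inventory are independent of the last $H_i-H_{i+1}-L\ge H_i/2$ inputs of $I_i$. The largest atom of the sum of those inputs is $O(H_i^{-1/2})$. The event above therefore has probability $O(H_{i+1}/\sqrt{H_i})=O(1/H_d)$.

By a union bound, with probability $1-o(1)$ either every $I_i$ contains a null action or $\Delta>H_d$. In both cases $\Delta\ge d$, so $\mathbb E\Delta=\Omega(\log\log T)$. ∎

### C.3 Proof of Proposition 5.3

**Part 1.** The inputs are uniform on $\{1,2\}$. The first round pays nothing, and its action selects one of two absorbing states, $1$ or $2$. In state $s$, every non-null action consumes one unit and pays $\mathbf 1\{j=s\}$.

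Let $D_N$ be a simple random walk after $N$ steps. The hindsight value is $(T-1+\mathbb E|D_{T-1}|)/2$. A policy earns at most $(T-1+\mathbb E|D_L|)/2$. The claim follows because $\mathbb E|D_N|$ is nondecreasing and asymptotic to $\sqrt{2N/\pi}$.

**Part 2.** The inputs are uniform on $\{1,2\}$. The states are *intact* and *broken*, and the process starts intact. Serving input $j$ consumes $j$ and pays $j$, with a bonus of $1$ if $j=2$ and the state is intact. Input $2$ always resets the state to intact. On input $1$, serving keeps the state, and the null action makes it broken.

A *session* is a maximal string of $1$s together with the following $2$. Its *size* is the sum of its inputs. The reward of a path equals its consumption plus the number of completed sessions that it serves in full. Session sizes are i.i.d., and a size is at least $k\ge2$ with probability $2^{2-k}$.

Let $k$ be the largest integer with $kT2^{-k}\ge\sqrt T$, and put $\mu=T2^{-k}$. Then $k=\Theta(\log T)$ and $\sqrt T\le k\mu\le2\sqrt T$. Call a session *large* if its size is at least $k$, and *small* otherwise. By Chebyshev's inequality, there is a constant $\kappa$ such that both of the following hold with probability $1-o(1)$:

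- The large sessions have total size at most $\kappa\sqrt T$. Indeed, their total size among the first $T$ sessions has mean $O(k\mu)$ and variance $O(k^2\mu)$.
- At least $3\mu/8$ large sessions end in the first quarter of the horizon. Indeed, the first $\lfloor T/10\rfloor$ sessions end there with high probability, and about $0.4\mu$ of them are large.

Assume both statements. Let $\Delta=\sum_tJ_t-3T/2$ be the excess demand. Let $b$ be the number of sessions ending in the first quarter in which the policy takes a null action. We consider two cases.

*Case 1: $b\ge\mu/4$ and $\Delta\le0$.* The hindsight optimum serves every input, so the policy loses at least $\mu/4$ bonuses.

*Case 2: $b<\mu/4$ and $\Delta\ge(\kappa+2)\sqrt T$.* Let $\nu$ be the number of completed sessions. Let $\mathcal B$ be the set of sessions, including a final incomplete one, in which the policy takes a null action. The policy earns at most $3T/2+\nu-|\mathcal B|+1$.

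Any set $\mathcal B'$ of sessions with total size at least $\Delta$ gives a feasible path that earns at least $3T/2+\nu-|\mathcal B'|-2$. To obtain this path, drop inputs from these sessions one at a time until the budget is met.

By feasibility, $\mathcal B$ has total size at least $\Delta$, so it contains at least $\mu$ small sessions. At least $\mu/8$ large sessions lie outside $\mathcal B$. Exchanging $k$ small sessions for $k-1$ large ones does not decrease the total size, and we can do this $\lfloor\mu/(8k)\rfloor$ times. The policy therefore loses at least $\lfloor\mu/(8k)\rfloor-3$.

Since $L\le T/4$, the number $b$ is determined by the first half of the inputs and the private randomness. With probability at least $1/2$, the sum of these inputs is within $\sqrt T$ of its mean. Given such a first half, the central limit theorem shows that each of the events $\Delta\le0$ and $\Delta\ge(\kappa+2)\sqrt T$ has probability bounded away from zero.

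Hence one of the two cases occurs with probability bounded away from zero. The loss is nonnegative on every sample path, so the regret is $\Omega(\mu/k)=\Omega(\sqrt T/\log^2T)$. ∎

## D Proofs for Section 6

### D.1 Proof of Proposition 6.1

Consider the following condition on a plan:

> $(*)$ Over every finite sequence of its cycles, the lane maximizes $\theta^\top x$ among paths with the same endpoints.

By Theorem 3.1, the possible cycles do not depend on the prior, and so neither does $(*)$. We show that, under any positive prior, $(*)$ holds exactly when the rate $v$ of the plan maximizes $\theta^\top v$.

Suppose that $(*)$ fails for a sequence of $a$ cycles. Divide the cycles of a lane into consecutive groups of $a$, and make the improvement whenever that sequence occurs. The resulting path has a long-run average of $\theta^\top x$ strictly above $\theta^\top v$. By (1), the plan is not a maximizer.

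Conversely, suppose that $(*)$ holds and that another plan has a rate $v'$ with $\theta^\top v'>\theta^\top v$. Use unlimited lookahead, and start at a gate of the first plan. Run the better plan for $N$ rounds, and then use the test procedure of Section 4.1 to reach a gate of the first plan. Do this $q$ times, where $q$ is the number of lanes for the order of the first plan.

Two of the $q+1$ gates lie on the same lane, and they are $N'\ge N$ rounds apart. By Lemmas B.2 and A.1(b), the payoffs of our path and of this lane between the two gates are $N'v'$ and $N'v$, up to errors that are $o(N)$ in probability. For large $N$, this contradicts $(*)$. ∎

### D.2 Proof of Theorem 6.2

**Dependence on the prior.** The numerator and denominator of (4) are sums over blocks, and the probability of a block is a monomial in $p$. Differentiating this monomial multiplies it by at most the block length divided by $\min_jp_j$. The differentiated sums are thus bounded by a constant times $\mathbb Et_1^2/\min_jp_j$, which is locally bounded. Hence each rate is locally Lipschitz in $p$.

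The cover of $\mathcal U$ is locally finite, and its members are closed. Some neighborhood $\mathcal N\subseteq\mathcal U$ of the true prior therefore meets only members that contain the true prior. An estimate in $\mathcal N$ selects one of finitely many bases, each nondegenerate and optimal under the true prior. Choose $K$ so that Lemma B.2 holds for all their plans. Define the surplus and the potential $F$ using the true pair $(\gamma,\lambda)$.

**The learning epochs.** Consider an epoch that starts after $t$ observations. If $\hat p\in\mathcal N$, its conditional expected surplus is at least $-O(1)$ by Lemma B.2. Otherwise, its surplus is at least $-O(t^2)$. By Hoeffding's inequality, the second case has probability $O(e^{-\Omega(t)})$.

The $O(\log\log T)$ learning epochs thus have total expected surplus at least $-O(\log\log T)$. They use $O(T^{3/4})$ inventory, so they do not trigger the guard when $T$ is large.

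**The re-solving epochs.** With probability $1-O(1/T)$, the final estimate satisfies $\|\hat p-p\|\le T^{-1/3}$. The complementary event costs $O(1)$ in expectation.

On this event, the estimated matrix is within $O(T^{-1/3})$ of the true basis matrix. The constants in Appendix B.2 can therefore be chosen uniformly. Since $(H,B)=T(1,\rho)+O(T^{3/4})$, condition (5) holds at $h=T$.

In Step 1 of Appendix B.2, define $\xi$ using the estimated rates. This adds a bias of size $O(hT^{-1/3})=O(h^{2/3})$. The bias is at most $\eta h^{3/4}/2$ when $h_*$ is large, so each epoch still fails with probability $O(1/h)$.

Step 2 is unchanged, because the plans have zero surplus rate under the true prior and $F=O(h)$ under (5). Hence the value of LIR-UP is at least $TG(\rho)-O(\log\log T)$. Lemma B.1 completes the proof. ∎
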